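# Worst-case Optimal Joins and Subgraph Monitoring from One Sorted Copy of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case optimal join algorithms ask for indices that agree with a common attribute order, or for a special representation of the data. On graphs this usually means storing every edge twice. We study what is possible when each table is stored once, as a read-only array sorted on an arbitrary ordering of its columns.

For static joins, no other index is needed. We give a deterministic algorithm that evaluates every full conjunctive query within its AGM bound, up to one logarithm and a factor polynomial in the query size. For a fixed query it uses a constant number of words of working memory.

We then consider monitoring a fixed connected directed pattern under $N$ single-edge insertions, when the edges are sorted by source and matches must be reported immediately. For every loop-free pattern we determine, up to polylogarithmic factors, the extra memory that worst-case optimal total time requires. It is $N$ for triangles with a one-way edge, $N^{1/2}$ and $N^{1/3}$ for two families of four-vertex patterns, and constant for all other patterns. The lower bounds are unconditional and allow randomization.

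## 1. Introduction

A subgraph query asks for the occurrences of a small pattern in a large graph. Applications run such queries on stored graphs and also monitor them while edges arrive. Ammar, McSherry, Salihoglu and Joglekar [1] showed that both tasks have worst-case optimal algorithms with linear memory, provided that in the dynamic case edges are only inserted.

Almost all of the memory in their system goes to two indices, one for outgoing and one for incoming neighbors. Their largest graph occupies about 256GB as an adjacency list and about 512GB with both indices. This paper asks which of their guarantees need the second copy, and how much memory must replace it when it is dropped.

### 1.1 Joins and Worst-case Optimality

A directed pattern is a join with one atom `edge(a,b)` for each arc. The AGM bound [2] of a join $Q$, written $MaxOut_Q$, bounds its output size in terms of the sizes of its tables, and is tight up to a query-dependent factor. An algorithm is *worst-case optimal* if it runs within this bound. We allow polylogarithmic factors in this term.

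The Delta-GJ algorithm of [1] gives a cumulative guarantee. Over a whole stream of insertions, it reports each new match immediately, in total time proportional to the AGM bound of the final graph.

### 1.2 Existing Approaches

**Vertex-at-a-time approaches.** NPRR, Leapfrog TrieJoin and Generic Join (GJ) [3, 4, 5] index every relation consistently with one global attribute order. For the cyclic triangle `edge(a,b),edge(b,c),edge(c,a)`, every such order needs both directions of the edge table. Delta-GJ uses a different order for each atom, so it needs both directions for the transitive triangle too.

**Special representations.** Quadtrees [6] and bit-interleaved tries [7] serve all queries with one structure per relation. The bound in [6] has an overhead of $2^m$ for $m$ attributes. The ring [8] simulates all orders of a ternary relation in one compact structure. Each of these requires converting the data to its own format.

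**Edge-at-a-time approaches.** A single plan of binary joins can exceed the AGM bound polynomially [3]. Partitioning the data by degree and planning each part separately repairs this [9, 10, 11], but builds new tables and indices.

### 1.3 Our Approach and Contributions

We run a few edge-at-a-time plans, read every table in the order in which it is stored, and give each plan a budget of about $MaxOut_Q$ attempts. The plans are chosen so that every result is within the budget of at least one of them. Our contributions are the following.

1. **Static joins (Theorem 3.3).** *Ticket Join* (TJ) evaluates any full conjunctive query of size $s$ over read-only sorted tables with $O(s^2\,MaxOut_Q\log \mathrm{IN})$ probes and $s^{O(1)}$ words of memory, where $\mathrm{IN}$ is the input size. The column orders may be mutually incompatible. To our knowledge, worst-case optimality on such inputs was not known with sublinear working memory.

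2. **Distribution (Theorem 3.4).** Given shared randomness and large enough batches, TJ has a workload-balanced distributed version that stores each row exactly once.

3. **Monitoring (Theorems 3.5 and 4.1).** We classify all connected loop-free directed patterns by the memory needed, beyond the forward index, to retain the cumulative guarantee. For the two exceptional four-vertex families we obtain the whole time–memory trade-off, up to polylogarithmic factors.

Of the five queries evaluated in [1], the classification shows that only the triangle needs more than constant extra memory. Our results concern worst-case bounds. In particular, our monitors may scan the edge table on every insertion, and we make no claim about their speed on easy inputs.

## 2. Preliminaries

### 2.1 Notation

A query has $m$ attributes and $n$ atoms:
$$Q := R_1(a_{11},\dots,a_{1r_1}),\ \dots,\ R_n(a_{n1},\dots,a_{nr_n}).$$
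The attributes within an atom are distinct, and several atoms may use the same table. Let $s=\sum_i r_i$, and let $\mathrm{IN}\ge2$ be the total number of stored rows. We assume that no table is empty.

A *cover* is a vector $x\ge0$ with $x(a):=\sum_{i:\,a\in R_i}x_i\ge1$ for every attribute $a$. Then $MaxOut_Q=\min_x\prod_i|R_i|^{x_i}$, where the minimum is over covers.

### 2.2 Sorted Tables

A table is a read-only array of distinct rows, of known length, sorted lexicographically on some ordering of its columns. We list the attributes of each atom in that ordering. A *probe* reads the row at a given position.

Output is write-only, and all other storage counts as *working memory*. A word holds a value or a position.

### 2.3 Monitoring

A *pattern* $H$ is a fixed, weakly connected directed graph without loops, on $m\ge2$ vertices. An edge of its underlying graph is *one-way* if it carries exactly one arc. A *match* maps the vertices of $H$ to data vertices so that arcs go to edges. On $N$ edges the AGM bound is $N^\rho$, where $\rho$ is the fractional edge cover number of the underlying graph.

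Starting from the empty graph, $N$ distinct edges are inserted one at a time. Vertex identifiers have $O(\log N)$ bits. The storage layer keeps the edges as a table sorted by (source, destination), which we call the *forward index*. A search tree with subtree counts provides this interface with logarithmic overhead.

A *monitor* is told each inserted edge and must output exactly the new matches before the next insertion. Its working memory includes whatever it keeps between insertions. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N$ and constants that depend on $H$.

## 3. Algorithms

We first describe a primitive that turns a number into at most one join result. We then use it for static, distributed and dynamic evaluation.

### 3.1 Decoding Primitive

A *plan* $\pi$ is a permutation of the atoms. The *owner* $\pi(a)$ of an attribute $a$ is the index of the first atom in $\pi$ that contains $a$.

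The primitive in Figure 1 takes a plan and a number $\xi\in[0,1)$. It descends through each table in stored column order. At an attribute that already has a value it performs a binary search. At a new attribute it lets $\xi$ select a row and then rescales $\xi$, as in arithmetic decoding [12].

```
Decode(π, ξ):
  for each atom R_i, in the order π:
    range := all rows of R_i
    for k = 1..r_i:
      c := |range|
      fresh := (a_ik has no value yet)
      if fresh: a_ik := column k of the row at offset ⌊ξc⌋ in range
      narrow range to the rows whose column k equals a_ik
          // say these are c' rows, starting at offset o
      if c' = 0: fail
      if fresh: ξ := (ξc − o)/c'
  return the tuple t of all values, and ξ
```
*Figure 1: The decoding primitive. It makes $O(s\log \mathrm{IN})$ probes.*

For a result $t$ of $Q$, let $c_{ik}(t)$ be the number of rows of $R_i$ that agree with $t$ on the first $k$ columns. Define
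$$p_i(a_{ik};t)=\frac{c_{ik}(t)}{c_{i,k-1}(t)},\qquad W_\pi(t)=\prod_a p_{\pi(a)}(a;t).$$
The ratios of one atom telescope:
$$\prod_{a\in R_i}p_i(a;t)=\frac1{|R_i|}.\tag{1}$$

**Lemma 3.1.** *Decode returns only results of $Q$. The inputs $\xi$ on which plan $\pi$ returns a given result $t$ form an interval $[\ell,\ell+W_\pi(t))\subseteq[0,1)$. On this interval the returned number is $(\xi-\ell)/W_\pi(t)$.*

The proofs for this subsection and the next are in Appendix B.

### 3.2 Joins on Static Relations: TJ

One plan may give some results very short intervals. We therefore mix plans so that each atom owns each of its attributes with probability at most its cover weight.

**Lemma 3.2.** *Given a rational cover $x$, one can compute in polynomial time a distribution on at most $s-m+1$ plans such that $\Pr[\pi(a)=i]=x_i/x(a)$ for every atom $R_i$ and every $a\in R_i$.*

Let $\lambda$ be this distribution and $\Pi$ its support. Since $p_i\le1$ and $x(a)\ge1$, equation (1) gives, for every result $t$,
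$$\max_{\pi\in\Pi}W_\pi(t)\ \ge\ \prod_{\pi\in\Pi}W_\pi(t)^{\lambda_\pi}\ =\ \prod_i\prod_{a\in R_i}p_i(a;t)^{x_i/x(a)}\ \ge\ \prod_i|R_i|^{-x_i}.\tag{2}$$
Nothing in (2) relates the column order of one atom to that of another.

TJ computes a cover $x$ and an integer $J$ with $\prod_i|R_i|^{x_i}\le J\le4\,MaxOut_Q$, and fixes an order on $\Pi$. A *ticket* is a pair $(\pi,j)$ with $\pi\in\Pi$ and $0\le j<J$. For each ticket TJ runs Decode$(\pi,j/J)$. If this returns $(t,\xi)$, the ticket outputs $t$ exactly when both of the following hold:

- $\pi$ is the first plan in $\Pi$ with $W_\pi(t)\ge1/J$;
- $\xi\,W_\pi(t)<1/J$.

Appendix A gives an example.

**Theorem 3.3.** *For every query $Q$ over sorted tables, with any column orders, each result is output by exactly one of at most $4(s-m+1)\,MaxOut_Q$ tickets. TJ is deterministic, makes $O(s^2\,MaxOut_Q\log\mathrm{IN})$ probes, takes $s^{O(1)}MaxOut_Q\log\mathrm{IN}$ time, and uses $s^{O(1)}$ words of working memory.*

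If $Q$ has $\mathrm{OUT}\ge1$ results, drawing random tickets also gives an exactly uniform result after $O(s\,MaxOut_Q/\mathrm{OUT})$ expected trials. No preprocessing of the tables is needed.

### 3.3 A Work-balanced Distributed Version

Tickets can be decoded independently and have the same worst-case cost, so they can be divided evenly among $w$ workers in advance. Only the probes need balancing. We assume that the workers know the table sizes and share a random function, which places the rows and is not charged to memory.

**Theorem 3.4.** *Fix $Q$, and let the batch size satisfy $B'\ge Cw\log(w\,\mathrm{IN})$ for a large enough constant $C$. The rows can be placed once each, at most $\lceil\mathrm{IN}/w\rceil$ per worker, so that TJ has the following costs:*

- *$O(MaxOut_Q\log\mathrm{IN})$ total communication;*
- *$O(\lceil MaxOut_Q/(wB')\rceil\log\mathrm{IN})$ rounds;*
- *with probability at least $1-1/\mathrm{IN}$, $O(B')$ communication, computation and working memory for every worker in every round.*

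The proof is in Appendix C. Compared with BiGJoin-S [1], this version spends one more logarithmic factor in communication and rounds, and it needs none of the count, resolver and membership indices.

### 3.4 Joins on Dynamic Graphs: Delta-TJ

TJ evaluates any single delta query within the AGM bound of that query. The cumulative guarantee is stronger. One inserted edge can create $\Theta(N)$ triangles, yet a whole stream must cost only $\tilde O(N^{3/2})$.

Three families of patterns turn out to be exceptional.

- A *one-way triangle* has a triangle as its underlying graph and at least one one-way edge.
- An *inward path* has the four vertices $y,u,v,z$ and three edges. The edges $y\to u$ and $z\to v$ are one-way. The third edge joins $u$ and $v$, in one or both directions.
- An *inward paw* is an inward path with a fourth edge joining $y$ and $v$, in one or both directions.

**Theorem 3.5.** *Every pattern $H$ has a deterministic monitor over the forward index with the following costs for $N$ insertions. Here $S\ge1$ is an arbitrary integer.*

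| Pattern | Working memory (words) | Total time |
|---|---|---|
| one-way triangle | $O(N)$ | $\tilde O(N^{3/2})$ |
| inward path | $O(S)$ | $\tilde O(N^2+N^{5/2}/S)$ |
| inward paw | $O(S)$ | $\tilde O(N^2+N^{7/3}/S)$ |
| any other pattern | $O(1)$ | $\tilde O(N^\rho)$ |

We call this monitor Delta-TJ. It finds values for up to three pattern vertices near the new edge by scanning the table, and leaves the rest of the pattern to TJ. If anything is left, the budget of TJ pays for the scans. The cases where nothing is left have at most five vertices and need separate algorithms. The proof is in Appendix D.

## 4. Lower Bounds

The exceptions in Theorem 3.5 are unavoidable. The next theorem counts only probes and places no restriction on what the monitor stores or computes.

**Theorem 4.1.** *There is a constant $c>0$ with the following property. Suppose that a randomized monitor over the forward index uses $S\ge\log_2N$ bits of working memory. Suppose that on every stream of at most $N$ insertions, with probability at least $2/3$, it is correct and makes at most $T$ probes. Then:*

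1. *for a one-way triangle and $S\le cN$, we have $T=\Omega(N^2/\sqrt S)$;*
2. *for an inward path and $S\le cN^{1/2}$, we have $T=\Omega(N^{5/2}/S)$;*
3. *for an inward paw and $S\le cN^{1/3}$, we have $T=\Omega(N^{7/3}/S)$.*

The proof, in Appendix E, adapts the method of Borodin and Cook [13]. The in-neighbors that a monitor needs are hidden at random places in the forward index. No content of a small memory lets it name many of them after few probes.

The hard streams for the two four-vertex families have $\Omega(N^2)$ matches, which must all be written. Combining this with the two theorems gives the classification.

**Corollary 4.2.** *Up to polylogarithmic factors, the working memory necessary and sufficient to monitor a pattern over the forward index in total time $\tilde O(N^\rho)$ is $N$ for one-way triangles, $N^{1/2}$ for inward paths, $N^{1/3}$ for inward paws, and $1$ for every other pattern. With $O(S)$ words, the optimal total time is $\tilde\Theta(N^2+N^{5/2}/S)$ for inward paths and $\tilde\Theta(N^2+N^{7/3}/S)$ for inward paws.*

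## 5. Related Work

Section 1.2 covered indexing for worst-case optimal joins. Here we discuss other related results and the sources of our techniques.

***Joins in small space.*** Deeds, Merkl, Pichler and Suciu [14] study space–time trade-offs for sum-product queries and note that GJ needs constant working space. Their model lets a relation be re-sorted without using space. Theorem 3.3 removes that assumption for full queries.

***Several plans for one query.*** Joglekar and Ré [9] and PANDA [10] partition relations by degree. SplitJoin [11] attains $N^\rho$ with binary joins, for binary relations of size at most $N$, using $2^n$ subinstances. PANDAExpress [15] keeps a tuple when a measure gives it weight at least the reciprocal of the size bound, and our threshold $1/J$ has the same role. TJ differs in using at most $s-m+1$ plans, whose weights can be read from arbitrarily sorted tables.

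***Join sampling.*** On a random input, Decode is a random walk through the tables, in the spirit of Wander Join [16]. Sampling in $\tilde O(MaxOut_Q/\mathrm{OUT})$ time is known when suitable indices have been built [17, 18]. The distribution behind Lemma 3.2 is the exponential-clocks rounding used in approximation algorithms [19], sparsified by Carathéodory's theorem.

***Incremental view maintenance.*** Abo Khamis, Kara, Olteanu and Suciu [20] extend insertion-only guarantees to fractional hypertree width. Kara et al. [21] trade update time against space and enumeration delay for triangles. These algorithms keep at least linear-size indices or views. Theorem 4.1 concerns the range below linear.

## 6. Future Work

We leave three questions open. The first is the full trade-off for one-way triangles. Up to polylogarithmic factors, the bound $N^2/\sqrt S$ is attained at logarithmic memory by scanning and at linear memory by Delta-GJ. We have no matching algorithm in between, where finding in-neighbors is a function inversion problem [22]. The second is to extend Corollary 4.2 to relations of higher arity. The third is whether TJ can exploit degree constraints on the leading columns of its tables.

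## Appendix A. Example Plans of TJ

Consider the cyclic triangle $R_1(a,b),R_2(b,c),R_3(c,a)$, where all three atoms use one forward index with $N$ edges. Write $d^+(b)$ for the out-degree of the value of $b$.

The plan $(R_1,R_2,R_3)$ selects an edge $(a,b)$ and then an out-neighbor $c$ of $b$. It gives a triangle the weight $1/(N\,d^+(b))$.

The plan $(R_3,R_2,R_1)$ selects an edge $(c,a)$. It cannot look up the in-neighbors of $c$, so it takes $b$ to be the source of another selected edge. It gives the same triangle the weight $d^+(b)/N^2$.

The two weights multiply to $N^{-3}$, so one of them is at least $N^{-3/2}$. The uniform distribution on these two plans satisfies Lemma 3.2 for $x=(\frac12,\frac12,\frac12)$.

## Appendix B. Proofs of Lemmas 3.1 and 3.2 and Theorem 3.3

**Proof of Lemma 3.1.** A run that does not fail has found a matching row for every atom, so it returns a result.

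Fix a result $t$. We maintain the following invariant. The inputs whose run has agreed with $t$ so far form a half-open interval, and the current $\xi$ is the image of the input under the increasing affine map of this interval onto $[0,1)$. This holds initially.

A run that agrees with $t$ does not fail, because $t$ satisfies every atom. A step at an attribute that already has a value changes neither the interval nor $\xi$. At a fresh attribute $a_{ik}$, the range has $c=c_{i,k-1}(t)$ rows. Those agreeing with $t$ occupy offsets $o,\dots,o+c'-1$, where $c'=c_{ik}(t)$. The run continues to agree with $t$ exactly when $\xi\in[o/c,(o+c')/c)$, and the update maps this interval affinely onto $[0,1)$.

Thus the invariant is preserved, and the length of the interval is multiplied by $p_i(a_{ik};t)$. Each attribute is fresh exactly once, at its owner, so the final length is $W_\pi(t)$. ∎

**Proof of Lemma 3.2.** For a sequence $\sigma$ of distinct atoms, define a vector $z^\sigma$ indexed by the pairs $(i,a)$ with $a\in R_i$.

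- If some atom of $\sigma$ contains $a$, then $z^\sigma_{i,a}$ is 1 when $R_i$ is the first such atom, and 0 otherwise.
- If no atom of $\sigma$ contains $a$, then $z^\sigma_{i,a}=x_i/x(a)$.

We must express $z^\emptyset$ as a convex combination of the vectors of complete plans.

We claim that for incomplete $\sigma$, the vector $z^\sigma$ is a convex combination of the vectors $z^{\sigma j}$ with $j\notin\sigma$. If $\sigma$ contains every attribute, these vectors all equal $z^\sigma$. Otherwise $X=\sum_{j\notin\sigma}x_j$ is positive, and we use the coefficients $x_j/X$. Coordinates of attributes already in $\sigma$ are unchanged. For any other attribute $a$, all atoms containing $a$ lie outside $\sigma$, so coordinate $(i,a)$ of the combination is
$$\frac{x_i}{X}+\Big(1-\frac{x(a)}{X}\Big)\frac{x_i}{x(a)}=\frac{x_i}{x(a)}.$$
This proves the claim.

All the vectors satisfy $\sum_i z^\sigma_{i,a}=1$ for each $a$, so they lie in an affine space of dimension $s-m$. Suppose that $z^\emptyset$ is a convex combination of at most $s-m+1$ vectors of sequences of length $k<n$. By the claim, it lies in the convex hull of their at most $n(s-m+1)$ one-atom extensions. A basic feasible solution of the corresponding linear system again uses at most $s-m+1$ vectors.

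Repeating this $n$ times gives the distribution. Every coefficient in these systems is $0$, $1$ or some $x_i/x(a)$, so each system is solved in polynomial time. ∎

**Proof of Theorem 3.3.** Round each $\log_2|R_i|$ up to a multiple of $1/n$. Let $x$ minimize the resulting linear objective over covers, and let $V$ be its value. Some cover attaining $MaxOut_Q$ has all entries at most 1, so $V\le\log_2MaxOut_Q+1$. Hence $J=2^{\lceil V\rceil}$ satisfies $\prod_i|R_i|^{x_i}\le J\le4\,MaxOut_Q$.

Fix a result $t$. By (2), some plan in $\Pi$ has $W_\pi(t)\ge1/J$. Only tickets of the first such plan can output $t$. Let $[\ell,\ell+W_\pi(t))$ be the interval of $t$ under that plan. By Lemma 3.1, ticket $(\pi,j)$ outputs $t$ exactly when $j/J\in[\ell,\ell+1/J)$. This subinterval of $[0,1)$ contains exactly one multiple of $1/J$.

Each ticket makes $O(s\log\mathrm{IN})$ probes. A successful run has computed every $c_{ik}(t)$, so it can evaluate the weights of all plans without further probes. The numerators and denominators involved are bounded by products of $O(s)$ table sizes and a constant. Exact arithmetic on them, and the planning step, take $s^{O(1)}$ time and words. The same space is reused for every ticket. ∎

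## Appendix C. Proof of Theorem 3.4

Concatenate the tables and cut the rows into stripes of $w$ consecutive rows. Place row $k$ at worker $(k+h(\lfloor k/w\rfloor))\bmod w$, where $h$ is the shared random function. Each worker holds at most one row of each stripe.

Divide the $O(MaxOut_Q)$ tickets evenly, and let each worker decode $B'$ of them at a time. A probe takes one round for the request and one for the reply. As in BiGJoin-S [1], a worker merges its own requests for the same row. The bounds on rounds and total communication follow from Theorem 3.3.

Fix a round and a receiving worker. The requested positions do not depend on $h$. After merging, each row is requested at most $w$ times. The numbers of requests that the worker receives for different stripes are therefore independent random variables in $[0,w]$. There are at most $wB'$ requests in all, so these variables have total expectation at most $B'$.

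By the Chernoff bound, their sum exceeds $2B'$ with probability at most $e^{-B'/(3w)}$. For fixed $Q$ the number of rounds is polynomial in $\mathrm{IN}$. A union bound over workers and rounds completes the proof. ∎

## Appendix D. Proof of Theorem 3.5

### D.1 Setup

Let $N$ denote the current number of edges rounded up to a power of two. We bound the cost of an *epoch* in which $N$ is fixed. The bounds for the epochs sum geometrically.

Fix an arc of $H$ with ends $u$ and $v$, in either direction. For each inserted edge, with corresponding ends $\alpha$ and $\beta$, we list once each match with $u\mapsto\alpha$ and $v\mapsto\beta$. We do this for every arc, and output a match only under the first arc that it maps to the new edge. Each new match is then output exactly once.

Let $d_\gamma$ be the current total degree of a data vertex $\gamma$, and let $D_\gamma$ be its total degree at the end of the epoch. Then $\sum_\gamma D_\gamma\le2N$, and each pair $(\alpha,\beta)$ occurs at most once. Summing over insertions gives
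$$\sum d_\alpha d_\beta\le4N^2,\qquad \sum\min(d_\alpha,d_\beta)\le\sum\sqrt{d_\alpha d_\beta}\le2N^{3/2}.\tag{3}$$
The last step is the Cauchy–Schwarz inequality.

We use four operations, each needing $O(1)$ words.

- **Scan.** In time $\tilde O(N)$, list the edges, list the in- or out-neighbors of a vertex, or compute a total degree.
- **Lookup.** Test an edge or find an out-degree in time $\tilde O(1)$, or list out-neighbors in time $\tilde O(1)$ each.
- **Stride.** For $\theta>0$, list the vertices of out-degree at least $\theta$ in time $\tilde O(1+N/\theta)$. To do so, probe every $\lceil\theta\rceil$-th row, skip repeated sources, and check each out-degree.
- **Complete.** Suppose that some pattern vertices have values, and edge weights of total $\rho'$ cover the others. List all matches extending these values in time $\tilde O(N^{\rho'})$. This is Theorem 3.3 with a one-row unary table for each given value.

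To *anchor* a pattern neighbor of $u$, fix an arc joining it to $u$ and loop over its at most $d_\alpha$ possible values by a scan. Neighbors of $v$ are anchored in the same way. If $P$ is the product of the degree bounds of the anchored vertices, the nested scans cost $\tilde O(PN)$. Anchoring followed by Complete therefore costs $\tilde O(PN^{\rho'})$, provided that $\rho'\ge1$ or nothing is anchored.

### D.2 The General Case

We use a standard fact [3, 23]. The vertices of a graph without isolated vertices can be partitioned into odd cycles and stars so that weight $1/2$ on the cycle edges and weight $1$ on the star edges is an optimal fractional edge cover. Fix such a partition of the underlying graph of $H$, and call its parts *pieces*.

1. **$u$ and $v$ lie in the same star.** One of them is a leaf. Drop the weight of its edge. The vertices other than $u,v$ remain covered, so an insertion costs $\tilde O(N^{\rho-1})$.

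2. **They lie in different cycles.** Each cycle without $u$ or $v$ has a perfect matching. Using these matchings gives $\rho'=\rho-1$, and an insertion costs $\tilde O(N^{\rho-1})$.

3. **They lie in the same cycle.** Removing them leaves two paths, possibly one empty. Exactly one has an odd number of vertices. Anchor the end of that path next to $u$ if $d_\alpha\le d_\beta$, and the end next to $v$ otherwise. The rest of the cycle has a perfect matching, so $\rho'=\rho-3/2$. The cost is $\tilde O(\min(d_\alpha,d_\beta)N^{\rho-3/2})$.

4. **They lie in different pieces and one of them, say $u$, lies in a star.** Anchor a neighbor of $u$ in its star and drop the weight of the edge between them.
   - If $v$ lies in a star, do the same for $v$. Then $PN^{\rho'}=d_\alpha d_\beta N^{\rho-2}$.
   - If $v$ lies in a cycle and $d_\beta\ge\sqrt N$, cover the rest of that cycle by a perfect matching. Then $PN^{\rho'}=d_\alpha N^{\rho-3/2}$.
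   - Otherwise anchor both cycle neighbors of $v$ and cover the rest of the cycle by a perfect matching. Then $PN^{\rho'}=d_\alpha d_\beta^2N^{\rho-5/2}$.

   In each subcase $PN^{\rho'}\le d_\alpha d_\beta N^{\rho-2}$.

By (3), each of these costs sums to $\tilde O(N^\rho)$. The remaining weights always consist of unit edges and whole odd cycles, so either $\rho'\ge1$ or $\rho'=0$. When $\rho'\ge1$, the scans, including those that compute degrees, are paid for.

It remains to treat the situations that anchor a vertex and can have $\rho'=0$. There are three:

- the only piece is a triangle;
- the pieces are two single edges, one through $u$ and one through $v$;
- the pieces are a single edge through $u$ and a triangle through $v$.

### D.3 Three Vertices

If no edge is one-way, the third vertex is an out-neighbor of both $\alpha$ and $\beta$, and we go through the shorter out-list. Otherwise we keep a reverse index in $O(N)$ words and go through the neighbors of the endpoint of smaller degree, as Delta-GJ does. By (3), both methods take total time $\tilde O(N^{3/2})$.

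### D.4 Four Vertices

Here $\rho=2$. Let the pieces be $\{u,y\}$ and $\{v,z\}$. If $y$ and $z$ are adjacent, Complete with $\rho'=1$ suffices.

Otherwise, after testing the arcs between $u$ and $v$, we must list a product $Y\times Z$ of the valid values of $y$ and $z$. We have $|Y|\le d_\alpha$ and $|Z|\le d_\beta$. Each set can be listed by a scan, and membership can be tested by lookups.

If $H$ has the arc $v\to z$, scan for $Y$ and go through the out-neighbors of $\beta$ for each member. This costs $\tilde O(N+d_\alpha d_\beta)$, which sums to $\tilde O(N^2)$. The arc $u\to y$ is symmetric. So assume that $y\to u$ and $z\to v$ are one-way. Up to symmetry, three cases remain.

**Both $yv$ and $zu$ are edges.** The preceding paragraph also applies to the pieces $\{u,z\}$ and $\{v,y\}$. We may therefore assume that $y\to v$ and $z\to u$ are one-way too. Then $Y=Z$ is the set of common in-neighbors of $\alpha$ and $\beta$.

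Scan for $Y$. For each $\gamma\in Y$, use Stride to list the members $\delta\in Y$ with $d^+(\delta)\ge d^+(\gamma)$. Report $(\gamma,\delta)$, and also $(\delta,\gamma)$ if the inequality is strict. This lists $Y\times Y$ once, and $\gamma$ costs $\tilde O(N/d^+(\gamma))$.

If $\alpha$ and $\beta$ are the $i$-th and $j$-th out-neighbors of $\gamma$ in insertion order, then $d^+(\gamma)\ge\max(i,j)$. Since $\sum_{i,j\le k}1/\max(i,j)\le2k$, the total charged to $\gamma$ is $\tilde O(ND_\gamma)$. The total time is $\tilde O(N^2)$, with $O(1)$ words.

**Neither is an edge (inward path).** Load the set on the side of smaller degree in blocks of $S$ values, and scan for the other set once per block. This costs
$$\tilde O\big(N+N\min(d_\alpha,d_\beta)/S+d_\alpha d_\beta\big).$$
By (3), the total is $\tilde O(N^2+N^{5/2}/S)$.

**Only $yv$ is an edge (inward paw).** If $d_\beta>N^{2/3}$, let $Y'=Y$. Otherwise let $Y'$ consist of the members of $Y$ of out-degree less than $N^{1/3}$.

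List $Y'\times Z$ by loading $Y'$ in blocks and scanning for $Z$ once per block. If $d_\beta\le N^{2/3}$, list $(Y\setminus Y')\times Z$ by loading $Z$ in blocks and running Stride with $\theta=N^{1/3}$ once per block. An insertion costs
$$\tilde O\big(N+N|Y'|/S+N^{4/3}/S+d_\alpha d_\beta\big).$$

The sum $\sum|Y'|$ counts distinct triples $(\gamma,\alpha,\beta)$ in which $\gamma\to\alpha$ is an edge and $\gamma$ is adjacent to $\beta$. For the triples with $d_\beta>N^{2/3}$, there are at most $2N^{1/3}$ choices of $\beta$ and $N$ choices of the edge. For the others, there are at most $2N$ choices of $(\gamma,\beta)$, and $\alpha$ is among the first $N^{1/3}$ out-neighbors of $\gamma$ in insertion order. Hence $\sum|Y'|\le4N^{4/3}$, and the total time is $\tilde O(N^2+N^{7/3}/S)$.

### D.5 Five Vertices

Here $\rho=5/2$. Let the pieces be $\{u,u'\}$ and $\{v,y,z\}$, named so that $y\to z$ is an arc. Let $\Gamma$ be the set of at most $d_\alpha$ values obtained by anchoring $u'$. Let $F$ be the set of edges $(\gamma,\delta)$ that, together with $\beta$, match the arcs among $y,z,v$. It suffices to list $\Gamma\times F$ and test the remaining arcs.

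The *pivot* of $(\gamma,\delta)\in F$ is $\gamma$ if $d^+(\gamma)<\sqrt N$, and $\delta$ otherwise. The members of $F$ with a given pivot can be listed in time $\tilde O(\sqrt N)$. Those of the first kind come from the pivot's out-list, and those of the second kind come from Stride with threshold $\sqrt N$.

Set $\theta=d_\alpha/\sqrt N$. Call a neighbor of $\beta$ *exposed* if it is an out-neighbor of $\beta$ or has out-degree at least $\theta$. There are at most $d_\beta$ exposed vertices. Lookup and Stride list them without repetition in time $\tilde O(d_\beta+N/\theta)$.

*Exposed pivots.* Scan for $\Gamma$. For each member, list all of $F$ with an exposed pivot. This costs
$$\tilde O\big(N+d_\alpha(N/\theta+d_\beta\sqrt N)\big)=\tilde O\big(N^{3/2}+d_\alpha d_\beta\sqrt N\big),$$
which sums to $\tilde O(N^{5/2})$ by (3).

*Other pivots.* Find the remaining members of $F$ by one scan, and scan for $\Gamma$ once for each. The pivot of such a member is an in-neighbor of $\beta$ with out-degree less than $D_\alpha/\sqrt N$.

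Fix $\alpha$. The triple $(\gamma,\delta,\beta)$ is determined by the edge $(\gamma,\delta)$, the choice of pivot, and the rank of $\beta$ among the pivot's out-neighbors in insertion order. So at most $2N\cdot D_\alpha/\sqrt N$ such triples occur with $\alpha$. Summing over $\alpha$ gives at most $4N^{3/2}$ scans, at a total cost of $\tilde O(N^{5/2})$.

Both parts use $O(1)$ words. This completes the proof. ∎

## Appendix E. Proof of Theorem 4.1

### E.1 Naming Random Cells

**Lemma E.1.** *Consider independent cells, each uniform on $\{1,\dots,q\}$ with $q\ge2$, and each with a fixed target value. Call a cell a* hit *if it equals its target. Let $g\ge1$ be an integer. Suppose that a decision tree reads at most $gq/6$ cells and then names a set of cells. The probability that it names at least $2g$ cells, all of them hits, is at most $2^{1-g}$.*

**Proof.** Each newly read cell is a hit with probability $1/q$, whatever was read before. With $\tau=\lfloor gq/6\rfloor$, the probability of reading at least $g$ hits is at most
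$$\binom{\tau}{g}q^{-g}\le(e/6)^g\le2^{-g}.$$
If fewer than $g$ hits are read, success requires naming at least $g$ unread cells, all of them hits. Conditioned on the leaf reached, this has probability at most $q^{-g}\le2^{-g}$. ∎

### E.2 The Streams

For a one-way triangle, name the vertices $y,u,v$ so that $y\to u$ is one-way. For the other two families, use the names of Section 3.4. Let $g=7S$ and $d=\lceil2\sqrt g\rceil$.

A *fan* consists of source vertices and of disjoint *buckets*, each containing $q$ vertices with consecutive identifiers. Every source has one edge into every bucket. The head of that edge is chosen uniformly and independently, and this choice is one cell.

The data graph has a separate vertex set for each pattern vertex. The $u$-vertices are the bucket vertices of a fan whose sources are the $y$-vertices. When $z$ exists, the $v$-vertices form the single bucket of a fan whose sources are the $z$-vertices. The sizes are as follows.

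| Pattern | $q$ | $y$-vertices | $u$-buckets | $v$-vertices | $z$-vertices |
|---|---|---|---|---|---|
| one-way triangle | $\lfloor N/(5d^2)\rfloor$ | $dq$ | $d$ | $d$ | none |
| inward path | $\lfloor(N/4)^{1/2}\rfloor$ | $q^2$ | $1$ | $q$ | $q^2$ |
| inward paw | $\lfloor(N/6)^{1/3}\rfloor$ | $q^2$ | $q$ | $q$ | $q^3$ |

The first phase inserts the fans. If $y$ and $v$ are adjacent in $H$, it also joins every $y$-vertex to every $v$-vertex, in the directions that $H$ requires.

The second phase goes through all pairs of a $u$-vertex and a $v$-vertex in a fixed order, inserting the one or two edges that $H$ requires. The three streams have at most $5d^2q$, $4q^2$ and $6q^3$ edges respectively, and so at most $N$. For small enough $c$ we have $q\ge2$ in the first case and $q\ge4g$ in the other two.

We divide the second phase into consecutive *windows*. For a path or paw, a window is a single pair. For a triangle, there is one window for each $k\in\{1,\dots,q\}$ and each $v$-vertex $\beta$. It consists of the $d$ pairs formed by $\beta$ and the $k$-th vertex of a bucket.

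A window involves at most one vertex of each bucket. This vertex is the target of all cells pointing into that bucket, and other cells get arbitrary targets. Call an output *intended* if it maps each pattern vertex into its own vertex set and maps $(u,v)$ to a pair of the current window. An intended output *names* the cell of its $y$-edge and, if $z$ exists, the cell of its $z$-edge. It is a match at the end of the window exactly when the cells it names are hits. In that case it must be reported during the window.

### E.3 Short Segments Name Few Cells

We may assume that $N$ is large and $T\le N^3$. By averaging, fix the monitor's random string so that it is correct within $T$ probes for at least $2/3$ of the choices of cells.

A *configuration* consists of the memory content and the numbers of insertions and probes so far. Since $S\ge\log_2N$, there are at most $(N+1)(N^3+1)2^S\le2^{6S}$ configurations.

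During the second phase, the inserted edges and all out-degrees are independent of the cells. Because buckets are intervals of identifiers, each position of the forward index holds either a fixed edge or the edge of one fixed cell. A probe therefore reveals at most one cell.

A *segment* is a part of the computation that lies within one window and makes at most $\tau=\lfloor gq/6\rfloor$ probes. From a given configuration, the computation up to the end of the window, or up to just before probe $\tau+1$, is a decision tree on the cells. Let it name the cells named by its intended outputs.

Apply Lemma E.1 and take a union bound over all configurations. With probability at least $1-2^{6S+1-7S}=1-o(1)$, none of these trees names $2g$ or more cells that are all hits. A correct run names only hits. On this event, therefore,
$$\text{every segment of a correct run names fewer than }2g\text{ cells.}\tag{4}$$
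Since the union bound covers every memory content, (4) holds regardless of what the monitor stored during the first phase.

### E.4 Counting Probes

**Triangles.** The number of hits in a window is binomial with mean $d^2\ge4g$. By the Chernoff bound, it is below $2g$ with probability at most $e^{-g/2}\le N^{-3}$. Hence there is a choice of cells for which the monitor is correct within $T$ probes, (4) holds, and every window has at least $2g$ hits.

Every hit gives an intended match and must be named during the window. By (4), no window is a single segment, so each makes more than $\tau$ probes. There are $qd$ windows, and $g=\Theta(d^2)$. Thus
$$T\ge qd\cdot\frac{gq}{6}=\Omega(d^3q^2)=\Omega(N^2/\sqrt S).$$

**Paths and paws.** Let $h=2$ for a path and $h=3$ for a paw. There are $q^h=\Theta(N)$ windows. In each, the numbers of fan edges entering its $u$-vertex and its $v$-vertex are binomial, with means $q$ and $q^{h-1}$. With probability $1-o(1)$, all these numbers are at least half their means. Choose cells for which this holds, (4) holds, and the monitor is correct within $T$ probes.

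Each window then has at least $q^h/4$ intended matches. Each of them is determined by one $y$-cell and one $z$-cell. By (4), a segment reports fewer than $g^2$ distinct intended matches.

Cut each window into segments of exactly $\tau$ probes, except for the last. A window needs at least $q^h/(4g^2)\ge4$ segments. Thus
$$T\ge q^h\Big(\frac{q^h}{4g^2}-1\Big)\tau=\Omega\Big(\frac{q^{2h+1}}{g}\Big)=\Omega\big(N^{2+1/h}/S\big).$$
Taking $h=2$ and $h=3$ gives the remaining two bounds. ∎
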